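\documentclass[draftclsnofoot,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\hg}{\hat{\mathbf{g}}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\sgn}{\mathsf{sign}}
\newcommand{\mse}{\sigma^2_{\mathsf{mse}}}

\begin{document}
\title{A Short Convergence Proof for Bayesian\\ Federated Learning over Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scalable Bayesian federated learning (SBFL), due to Lee, Park, Hong, Eldar, and Lee, trains a model with the minimum mean-squared error (MSE) estimate of its gradient, formed from one-bit messages sent over fading links. Their main theorem asserts an $\mathcal{O}(\ln T/\sqrt{T})$ rate for smooth non-convex losses. We show that its inequality is false as printed, and we give a short proof of a corrected theorem. The proof uses the orthogonality of a posterior mean to its own error, which removes the noise term from the descent inequality. With the same Gaussian prior, smoothness assumption, and learning rates, we obtain the rate $\mathcal{O}(1/\sqrt{T})$. The logarithmic term of the original bound disappears, and the other term is divided by an explicit link-quality factor that cannot be dropped. We also give conditions under which the printed inequality does hold.
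\end{abstract}

\section{Introduction}
In wireless federated learning, a server minimizes a sum of local losses using compressed gradients that arrive over noisy links. In SBFL \cite{lee}, each device sends one bit per coordinate and two scalars, and the server steps along the posterior mean of the gradient under a Gaussian prior. The main result on SBFL, \cite[Theorem 2]{lee}, states that for an $L$-smooth loss $f$ with initial optimality gap $\Delta$, learning rates $\gamma/\sqrt{t+1}$, and no momentum,
\begin{align}
\E\left[\frac1T\sum_{t=0}^{T-1}\|\nabla f(\bw^t)\|^2\right]\le\frac1{\sqrt T}\left[\frac{\Delta}{\gamma(1-\gamma L/2)}+\mse(1+\ln T)\frac{\gamma^pL/2}{1-\gamma L/2}\right].\label{eq:old}
\end{align}
Here $\mse$ is the largest MSE over the $T$ rounds. The exponent is printed as $p=2$, although the last display of the proof gives $p=1$. We assume $0<\gamma<2/L$ throughout, as is needed for the right side to be positive.

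The argument in \cite{lee} is the standard one for unbiased stochastic gradients \cite{ghadimi}. It expands the update into gradient and error, discards the cross term, and controls the accumulated noise by a harmonic sum. For a posterior mean, however, the cross term is minus the MSE, so it does not vanish. The sequel \cite{park} states the $p=1$ bound for an over-the-air aggregator and evaluates the cross term at zero and infinite signal-to-noise ratio (SNR). That calculation reverses the sign of the error, and so leaves the gap open.

The closest valid arguments concern biased compression. Beznosikov et al.\ \cite{bez} analyze gradient descent with compressors satisfying $\alpha\|x\|^2\le\E\|\mathcal C(x)\|^2\le\beta\langle\E\,\mathcal C(x),x\rangle$ for every $x$, and Ajalloeian and Stich \cite{ajal} treat biased gradients for non-convex losses. Our descent step is that of \cite{bez} with $\beta=1$, averaged over the prior. The orthogonality principle and the posterior mean of a binary input in Gaussian noise \cite{guo} are classical. It is also known that biased compression can prevent convergence \cite{karimi,bez}, and that unequal links can reweight the objective \cite{abrar}.

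This paper makes three contributions.
\begin{itemize}
\item We prove a corrected convergence theorem, Theorem~\ref{thm:main}, with a better order in $T$ than \eqref{eq:old}. Once the aggregate is known to be a conditional expectation, the proof is that of exact gradient descent. It has no error expansion, cross-term estimate, noise term, or harmonic sum. Appendices~\ref{app:mean}--\ref{app:main} contain the whole argument, including the estimator and its MSE, and use no result of \cite{lee}.
\item We explain why the statement has to change. We do not prove \eqref{eq:old} in general, because it is false for both $p=1$ and $p=2$. It fails for a fixed loss, and it fails when the Gaussian prior holds exactly.
\item We recover \eqref{eq:old} as printed in two regimes. We also record that its $p=1$ form holds for every fixed smooth loss if the aggregate is made unbiased by the random rotation of \cite{drive}.
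\end{itemize}

Section II describes SBFL. Section III gives the analysis, its extensions, and the counterexamples. Section IV concludes, and the proofs follow in the appendix.

\section{Scalable Bayesian Federated Learning}
There are $K$ devices with differentiable losses $f_k:\mathbb R^M\to\mathbb R$. Sample-size weights are absorbed into the $f_k$, so the global loss is $f=\sum_kf_k$. We write $\bg_k^t=\nabla f_k(\bw^t)$, $\bg^t=\sum_k\bg_k^t$, and $c=\sqrt{2/\pi}$. Norms are Euclidean, and scalar functions act entrywise.

{\bf Uplink transmission:} In round $t$, device $k$ delivers two scalars $\mu_k^t$ and $\nu_k^t\ge0$ without error. They may depend on the losses and on earlier rounds. It also transmits $\mathbf s_k^t=\sgn(\bg_k^t-\mu_k^t\mathbf 1)$, with ties broken by fair coins. The server receives
\begin{align}
\by_k^t=h_k^t\mathbf s_k^t+\mathbf n_k^t,\qquad \mathbf n_k^t\sim\mathcal N(\mathbf 0,\sigma_k^2\mathbf I),\quad\sigma_k>0.
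\end{align}
The fading coefficient $h_k^t$ is known to the server and may be random or constant. All fading coefficients and noise vectors are independent of one another and of the losses.

{\bf Aggregation and model update:} With $\bth_k^t=\tanh(h_k^t\by_k^t/\sigma_k^2)$, the server computes
\begin{align}
\hg^t=\sum_{k=1}^K\left(\mu_k^t\mathbf 1+c\,\nu_k^t\bth_k^t\right),\qquad
\bw^{t+1}=\bw^t-\gamma_t\hg^t,\qquad\gamma_t=\frac{\gamma}{\sqrt{t+1}}.\label{eq:alg}
\end{align}
The formula in \cite{lee} has an extra factor $2$ inside the hyperbolic tangent. The MSE-optimal rule is \eqref{eq:alg}, and Section~\ref{sec:special} covers the printed rule as well.

{\bf Gaussian prior:} As in the analysis of \cite{lee}, the Bayesian model takes the transmitted scalars to be the true parameters of the gradient distribution. Precisely, the losses are random, the scalars $S^t=(\mu_k^t,\nu_k^t)_{k\le K}$ are square-integrable, and for each $t<T$, conditionally on $S^t$, the $KM$ entries $g_{k,m}^t$ are independent with laws $\mathcal N(\mu_k^t,(\nu_k^t)^2)$. This includes the case treated in \cite{lee}, where $\mu_k^t=0$ and the $\nu_k^t$ are given. No independence of the gradients across rounds is assumed.

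\begin{prop}\label{prop:mean}
Under the Gaussian prior, $\hg^t=\E\left[\bg^t\mid S^t,(h_k^t,\by_k^t)_{k\le K}\right]$.
\end{prop}
\begin{proof}See Appendix~\ref{app:mean}.\end{proof}

\section{Performance Analysis}
We first compare the MSE with the energy of the gradient. Their ratio is all that the convergence proof needs to know about the quantizer and the channel.

\subsection{MSE Bounds}
Define
\begin{align}
\xi_{k,m}^t=s_{k,m}^t\theta_{k,m}^t=\tanh\frac{h_k^t(h_k^t+s_{k,m}^tn_{k,m}^t)}{\sigma_k^2},\qquad
\tau_k^t=\E(\xi_{k,m}^t)^2,\qquad
\rho=\frac2\pi\min_{k,\;t<T}\tau_k^t.\label{eq:rho}
\end{align}
Since the noise is symmetric, $\xi_{k,m}^t$ is independent of the losses, the earlier rounds, and the transmitted signs. Hence $\rho$ depends only on the links. It is positive unless some $h_k^t$ vanishes almost surely, and it tends to $2/\pi$ at high SNR.

\begin{thm}\label{thm:mse}
Under the Gaussian prior, the MSE $\eta^t=\E\|\bg^t-\hg^t\|^2$ satisfies
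\begin{align}
\eta^t=M\sum_{k=1}^K\left(1-\frac2\pi\tau_k^t\right)\E(\nu_k^t)^2\le(1-\rho)\,\E\|\bg^t\|^2.\label{eq:mse}
\end{align}
\end{thm}
\begin{proof}See Appendix~\ref{app:mse}.\end{proof}

\subsection{Convergence Analysis}
We use the two assumptions of \cite{lee}. For a random loss they apply to every realization, with a common constant $L$.

{\bf Assumption 1:} $f$ is bounded below, and $\Delta=\E[f(\bw^0)-\inf f]$ is finite.

{\bf Assumption 2:} $f(\bw')\le f(\bw)+\langle\nabla f(\bw),\bw'-\bw\rangle+\frac L2\|\bw'-\bw\|^2$ for all $\bw,\bw'$.

\begin{thm}\label{thm:main}
Under Assumptions 1 and 2 and the Gaussian prior, SBFL with $0<\gamma<2/L$ and $\rho>0$ satisfies
\begin{align}
\E\left[\frac1T\sum_{t=0}^{T-1}\|\bg^t\|^2\right]\le\frac1{\sqrt T}\cdot\frac{\Delta}{\rho\,\gamma(1-\gamma L/2)}.\label{eq:new}
\end{align}
\end{thm}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

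A poor link shrinks the posterior mean and so shortens the step. This is why the channel enters \eqref{eq:new} as a factor multiplying the learning rate, with no additive penalty.

The proof uses only that $\hg^t$ is a conditional expectation of $\bg^t$ with $\eta^t\le(1-\rho)\E\|\bg^t\|^2$. It therefore applies to any prior and any posterior-mean aggregator with such a relative MSE, including the genie-aided rule of \cite[Section III]{lee}. With a constant learning rate $\gamma$, the same proof gives $1/T$ in place of $1/\sqrt T$.

\subsection{Special Cases and Generalizations}\label{sec:special}

\subsubsection{The printed inequality}
In two regimes the original constants are valid.

\begin{cor}\label{cor:printed}
Under the hypotheses of Theorem~\ref{thm:main}, inequality \eqref{eq:old} holds with $p=2$ and $\mse=\max_{t<T}\eta^t$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\gamma^3L\,\mse(1+\ln T)\ge2(1/\rho-1)\Delta$;
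\item[(b)] $\rho\ge1/2$, $\nabla f$ is $L$-Lipschitz, all $\mu_k^t=0$, and all $\nu_k^t$ are deterministic.
\end{enumerate}
\end{cor}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

\subsubsection{The printed aggregator}
Theorem~\ref{thm:main} holds for the rule printed in \cite{lee} after replacing $L$ by $2L$. That rule replaces each entry $\theta$ by $\beta\theta$, where $\beta=2/(1+\theta^2)\in[1,2]$. Call its output $\bu$, and drop the index $t$. Given $S$ and the fading, the entries $\theta_{k,m}$ are independent and symmetric. So, with $m_0=M\,\E(\sum_k\mu_k)^2$, Proposition~\ref{prop:mean} gives
\begin{align*}
\E\langle\bg,\bu\rangle=\E\langle\hg,\bu\rangle&=m_0+c^2\sum_{k,m}\E[\nu_k^2]\,\E[\beta_{k,m}\theta_{k,m}^2]\ge\E\|\hg\|^2,\\
\E\|\bu\|^2&=m_0+c^2\sum_{k,m}\E[\nu_k^2]\,\E[\beta_{k,m}^2\theta_{k,m}^2]\le2\,\E\langle\bg,\bu\rangle.
\end{align*}
For $\gamma<1/L$, the expected decrease in round $t$ is thus at least $\gamma_t(1-\gamma_tL)\E\|\hg^t\|^2$, and the rest of Appendix~\ref{app:main} is unchanged.

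\subsubsection{Unbiased aggregation}
For completeness, we record what follows from the zero cross term used in \cite{lee}, and how to enforce it without a prior. Part (a) below is the standard argument of \cite{ghadimi}. Part (b) is the DRIVE estimator \cite{drive}, rescaled for the channel.

\begin{prop}\label{prop:unbiased}
Let Assumptions 1 and 2 hold.
\begin{enumerate}
\item[(a)] If the server steps along directions $\bu^t$ with $\E\langle\bg^t,\bu^t-\bg^t\rangle=0$ and $\E\|\bu^t-\bg^t\|^2\le\mse$, then \eqref{eq:old} holds with $p=1$. It can still fail with $p=2$.
\item[(b)] Let the losses be fixed and $\rho>0$. Suppose device $k$ sends $\nu_k^t=\|\bg_k^t\|/\sqrt M$ and $\sgn(\mathbf R_k^t\bg_k^t)$, where the $\mathbf R_k^t$ are independent uniformly random orthogonal matrices known to the server. Put $c_M=\sqrt M\,\E|R_{11}|$. Then
\[
\bu^t=\sum_{k=1}^K\frac{\nu_k^t}{c_M\tau_k^t}(\mathbf R_k^t)^{\top}\bth_k^t
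\]
satisfies the hypotheses of (a) with $\mse=(1/\rho-1)\max_{t<T}\sum_k\E\|\bg_k^t\|^2$, whenever this is finite.
\end{enumerate}
\end{prop}
\begin{proof}See Appendix~\ref{app:unbiased}.\end{proof}

\subsection{Limitations}
One can read \eqref{eq:old} as a statement about a fixed loss, with $\mu_k^t$ and $\nu_k^t$ the sample mean and standard deviation of the entries of $\bg_k^t$. One can also read it under the Gaussian prior. Both readings are false, for both values of $p$ and for both aggregators.

\begin{prop}\label{prop:fixed}
There are two devices with fixed losses and time-invariant nonzero links such that $f$ is non-convex and bounded below, $\nabla f$ is Lipschitz, and SBFL with sample moments has $\sup_t\eta^t<\infty$ and $\inf_t\E\|\bg^t\|^2>0$. Hence \eqref{eq:old} fails for all large $T$.
\end{prop}
\begin{proof}See Appendix~\ref{app:fixed}.\end{proof}

Under the Gaussian prior, a dead link already refutes \eqref{eq:old}. Take $K=M=1$, $f(w)=(w-a)^2/2$ with $a\sim\mathcal N(0,1)$, $w^0=0$, $\mu^t=0$, $\nu^t=1$, and $h^t=0$. The iterate never moves, so the left side equals $1$ while the right side tends to $0$. Failure also occurs at high SNR, with Assumption 2 in the one-sided form given above and in \cite{lee}.

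\begin{prop}\label{prop:sharp}
There are non-convex instances that satisfy all hypotheses of Theorem~\ref{thm:main}, have $\rho$ arbitrarily close to $2/\pi$, and violate \eqref{eq:old}. Moreover, \eqref{eq:new} becomes false if its right side is multiplied by any absolute constant less than one.
\end{prop}
\begin{proof}See Appendix~\ref{app:sharp}.\end{proof}

The exact Gaussian prior inherited from \cite{lee} is a strong idealization. In the setting of Corollary~\ref{cor:printed}(b), it forces $\E\|\bg^t\|^2$ to be constant in $t$. By \eqref{eq:new}, it can then hold for only finitely many rounds, unless the gradient vanishes. This is why we allow random scales and impose the prior only for $t<T$. Proposition~\ref{prop:fixed} shows that the prior cannot simply be omitted, and Proposition~\ref{prop:unbiased}(b) avoids it by changing the algorithm.

\section{Conclusion}
Under the Gaussian prior, SBFL can be analyzed like exact gradient descent, because its aggregate is orthogonal to its error. This gives the rate $\mathcal O(1/\sqrt T)$, with the quantizer and the links entering through the single factor $\rho$. The original inequality omits that factor and is false in general. A natural next question is how much mismatch between the true gradient distribution and the prior the unmodified algorithm can tolerate.

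\appendix
\subsection{Proof for Proposition \ref{prop:mean}}\label{app:mean}
Condition on $S^t$ and the fading. The pairs $(g_{k,m}^t,y_{k,m}^t)$ are then independent, so it suffices to treat one pair, without indices. Write $g-\mu=s\,|g-\mu|$. The sign $s$ is uniform, and $|g-\mu|$ has mean $c\nu$ and is independent of $(s,y)$. The likelihood of $s$ is proportional to $e^{shy/\sigma^2}$, so $\E[s\mid y]=\tanh(hy/\sigma^2)=\theta$. Hence $\E[g\mid y]=\mu+c\nu\theta$. Summing over $k$ proves the claim.

\subsection{Proof for Theorem \ref{thm:mse}}\label{app:mse}
Under the same conditioning, the $KM$ errors $g-\E[g\mid y]$ are independent and centered, and each has variance $\nu^2-c^2\nu^2\E[\theta^2\mid h]$. Add these variances and average, using $\theta^2=\xi^2$ and the independence of $h$ and $\nu$. This gives the equality in \eqref{eq:mse}. The inequality follows from $\E\|\bg^t\|^2\ge M\sum_k\E(\nu_k^t)^2$.

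\subsection{Proof for Theorem \ref{thm:main}}\label{app:main}
Subtract $\inf f$ so that $f\ge0$, and put $\kappa=\gamma(1-\gamma L/2)$. A conditional expectation is orthogonal to its error, so Proposition~\ref{prop:mean} and \eqref{eq:mse} give
\begin{align}
\E\langle\bg^t,\hg^t\rangle=\E\|\hg^t\|^2=\E\|\bg^t\|^2-\eta^t\ge\rho\,\E\|\bg^t\|^2.
\end{align}
Assumption 2 therefore yields
\begin{align}
\E f(\bw^t)-\E f(\bw^{t+1})\ge\gamma_t\left(1-\frac{\gamma_tL}2\right)\E\|\hg^t\|^2\ge\frac{\kappa\rho}{\sqrt{t+1}}\,\E\|\bg^t\|^2,\label{eq:descent}
\end{align}
where $\E f(\bw^t)$ is finite by induction. Summing over $t<T$ gives $\Delta\ge\frac{\kappa\rho}{\sqrt T}\sum_{t<T}\E\|\bg^t\|^2$, which is \eqref{eq:new}.

\subsection{Proof for Corollary \ref{cor:printed}}\label{app:cor}
Condition (a) says exactly that the right side of \eqref{eq:new} is at most that of \eqref{eq:old}.

In case (b), $\bg^t\sim\mathcal N(\mathbf 0,V_t\mathbf I)$ with $V_t=\sum_k(\nu_k^t)^2$. Since $|\tanh|\le1$, the difference $\|\bg^{t+1}-\bg^t\|\le L\gamma_t\|\hg^t\|$ is bounded by a deterministic constant. Comparing Gaussian tails gives $V_{t+1}=V_t$. Thus $\E\|\bg^t\|^2$ has the same value $G$ for all $t<T$. Normalize $f\ge0$ as above. Assumption 2, applied to an exact gradient step with learning rate $\gamma$, gives $f(\bw)\ge\kappa\|\nabla f(\bw)\|^2$. Use this at $\bw^{T-1}$ and use \eqref{eq:descent} for $t<T-1$:
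\[
\Delta\ge\kappa G\left(1+\rho\sum_{j=1}^{T-1}\frac1{\sqrt j}\right)\ge\kappa G\left(1+2\rho(\sqrt T-1)\right)\ge\kappa G\sqrt T.
\]
This is \eqref{eq:old} without its second term.

\subsection{Proof for Proposition \ref{prop:unbiased}}\label{app:unbiased}
(a) Here $\E\langle\bg^t,\bu^t\rangle=\E\|\bg^t\|^2$ and $\E\|\bu^t\|^2\le\E\|\bg^t\|^2+\mse$. Hence, for $t<T$,
\[
\E f(\bw^t)-\E f(\bw^{t+1})\ge\frac\kappa{\sqrt T}\,\E\|\bg^t\|^2-\frac{\gamma^2L\,\mse}{2(t+1)}.
\]
Sum, use $\sum_{t<T}1/(t+1)\le1+\ln T$, and divide by $\kappa\sqrt T$ to obtain \eqref{eq:old} with $p=1$. For $p=2$, take $f(w)=2w^2$, $L=4$, $w^0=0$, $\gamma=1/4$, $T=2$, and add independent $\mathcal N(0,1)$ noise to the gradient. The left side is $1/2$, and the right side is $(1+\ln2)/(4\sqrt2)<0.3$.

(b) Condition on $\bw^t$, consider one summand $\bu_k$, and drop the indices on its channel variables. The law of $\xi$ does not depend on the input sign. For a uniform sign we have $\E[s\mid h,y]=\theta$, so
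\begin{align}
\E\xi=\E[s\theta]=\E\theta^2=\tau.\label{eq:xi}
\end{align}
Thus averaging over the channel replaces $\bth$ by $\tau\mathbf s$. If $\bg_k\ne\mathbf 0$, symmetry about the direction of $\bg_k$ gives $\E[\mathbf r\,\sgn\langle\mathbf r,\bg_k\rangle]=\E|R_{11}|\,\bg_k/\|\bg_k\|$ for each row $\mathbf r$ of the rotation. Therefore
\[
\E\bu_k=\bg_k,\qquad\E\|\bu_k\|^2=\frac{\|\bg_k\|^2}{c_M^2\tau},
\]
and both identities are trivial if $\bg_k=\mathbf 0$. For a standard Gaussian vector $\mathbf z$, we have $c=\E|z_1|=\E\|\mathbf z\|\,\E|R_{11}|\le c_M$, so $c_M^2\tau\ge\rho$. The summands are conditionally independent, and adding their variances proves the claim.

\subsection{Proof for Proposition \ref{prop:fixed}}\label{app:fixed}
Let $M=2$, write $x=w_1-w_2$, and set
\[
f_1=\tfrac12(x-1)^2+\cos(w_1+w_2),\qquad f_2=\tfrac12(x+1)^2.
\]
Then $f\ge0$, $\nabla f$ is $4$-Lipschitz, and $\|\nabla f\|^2\ge8x^2$. The cosine serves only to make $f$ non-convex, and affects only the transmitted mean $\mu_1^t$. The centered local gradients are $(x\mp1)(1,-1)$, which equal $\nu_k\mathbf s_k$ exactly. Hence $x_{t+1}=x_t-\gamma_tD_t$, where
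\[
D_t=c(x_t-1)(\xi_{1,1}^t+\xi_{1,2}^t)+c(x_t+1)(\xi_{2,1}^t+\xi_{2,2}^t).
\]
Choose nonzero links with $\tau_1\ne\tau_2$, and start at $x_0=\bar x=(\tau_1-\tau_2)/(\tau_1+\tau_2)$. By \eqref{eq:xi}, $\E[D_t\mid x_t]=b(x_t-\bar x)$ with $b=2c(\tau_1+\tau_2)$. So $\E x_t=\bar x$ for every $t$, and $\E\|\bg^t\|^2\ge8\bar x^2>0$.

Put $v_t=\E(x_t-\bar x)^2$. Since $|D_t|\le4(|x_t-\bar x|+2)$,
\[
v_{t+1}\le(1-2b\gamma_t+32\gamma_t^2)v_t+128\gamma_t^2.
\]
Once $\gamma_t\le b/128$, the right side is at most $(1-b\gamma_t)v_t+b\gamma_t\le\max\{v_t,1\}$. Thus $v_t$ is bounded. Each entry of $\bg^t-\hg^t$ has absolute value at most $4(|x_t|+1)$, so $\eta^t$ is bounded too.

For the printed aggregator, double the argument of the hyperbolic tangent in \eqref{eq:rho} and use $\E\xi_{k,m}^t$ in place of $\tau_k$. This mean is positive, and tends to $0$ at low SNR and to $1$ at high SNR, so the two links can again be given different values.

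\subsection{Proof for Proposition \ref{prop:sharp}}\label{app:sharp}
Fix $L$, let $T$ be large, and take $K=M=1$, $h^t=1$, $w^0=0$, and $\gamma=T^{-1/3}$. Put $\bar z_t=\prod_{i<t}(1+c\gamma_i)$ and $Z=\bar z_{T-1}$. For $a\sim\mathcal N(0,1)$, define
\[
f(w)=-\frac{|a|}2z_+^2+\frac{|a|+L}2(z-Z)_+^2,\qquad z=1+\sgn(a)\,w,
\]
where $z_+=\max\{z,0\}$. This function is continuously differentiable and piecewise quadratic with $f''\le L$, so Assumption 2 holds. Its minimum is $-|a|Z^2/2-a^2Z^2/(2L)$, which gives $\Delta\le(c+1/L)Z^2/2$.

For $0<z\le Z$ we have $f'(w)=-az$. With $\mu^t=0$ and $\nu^t=z_t$, the update becomes
\[
z_{t+1}=z_t(1+c\gamma_t\xi^t),\qquad z_0=1.
\]
Since $|\xi^t|<1$ and $c\gamma_t<1$, induction gives $0<z_t\le\bar z_t\le Z$ for $t<T$. The sequence $(\xi^t)$ is independent of $a$, and hence so is $z_t$. Thus $g^t=-az_t$ satisfies the Gaussian prior exactly. Also $|g^t-\hat g^t|\le(|a|+1)Z$, so $\mse\le4Z^2$.

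For fixed $T$, let the noise variance tend to zero. Then $\xi^t\to1$ in probability and $\rho\to c^2$. By bounded convergence, the left side of \eqref{eq:old} tends to $T^{-1}\sum_{t<T}\bar z_t^2$. To estimate this limit, put $n=\lceil T^{0.9}\rceil$ and $\varepsilon=c\gamma/\sqrt{T-n}$. Then $\bar z_{T-1-j}\ge Z(1+\varepsilon)^{-j}$ for $j\le n$. As $T\to\infty$ we have $\varepsilon\to0$ and $n\varepsilon\to\infty$, so
\[
\frac1T\sum_{t<T}\bar z_t^2\ge\frac{Z^2}T\sum_{j=0}^n(1+\varepsilon)^{-2j}=(1+o(1))A,\qquad A=\frac{Z^2}{2c\gamma\sqrt T}.
\]

The first term on the right of \eqref{eq:old} is at most $(c^2+c/L+o(1))A$. The second is $\mathcal O(\gamma^2\ln T)A=o(A)$ for either $p$. For $L=10$ we have $c^2+c/L<0.72$. Hence \eqref{eq:old} fails if we first choose $T$ large and then choose the noise variance positive and small enough. This argument uses only $|\xi^t|<1$, $\xi^t\to1$, and the independence of $(\xi^t)$ from $a$, so it also covers the printed aggregator.

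Finally, in the same limit the right side of \eqref{eq:new} is at most $(1+1/(cL)+o(1))A$. Taking $L$ large proves the last assertion.

\end{document}
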